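# Output Rate Invariance and Slow Relaxation under Temporally Asymmetric Hebbian Plasticity with Many Weak Synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behavior of temporally asymmetric Hebbian (TAH) plasticity for a conductance-based integrate-and-fire cell with $N$ independent Poisson inputs. The results are limit theorems for the spiking process as $N\to\infty$, with unitary conductances and depression bias $\alpha-1$ of order $1/N$, any learning rate $\lambda\ll1/N$, and times of any fixed exponential order in $1/(N\lambda)$. We assume that the input rate exceeds an explicit minimum, that the initial weights have a bounded density and make the cell fire, and, unless $\lambda\gg N^{-2}$, that the total conductance saturates. Under the additive rule the weights become bimodal and the output rate converges to an explicit value that does not depend on the input rate. The approach is logarithmic in time, and it ends on the time scale on which single synapses switch between the two bounds. Invariance survives a multiplicative component of strength $\mu$, of order $1/N$, if $\mu<\alpha-1$, and is lost if $\mu>\alpha-1$.

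---

The sign of long-term synaptic change can depend on the order of pre- and postsynaptic spikes [1,2]. Song, Miller and Abbott simulated an integrate-and-fire cell whose many excitatory synapses follow such a TAH rule [3]. The weights split between their two bounds, and the output rate hardly changed when the input rate was raised. A local Hebbian rule thus appeared to regulate the activity of the whole cell. Rubin, Lee and Sompolinsky proposed an explanation [4]. They assumed that the correlation between an input and the output is proportional to the weight, with a coefficient that decreases with the output rate. In a Fokker-Planck approximation each weight then moves in a double-well potential, and the output rate must adjust until the wells are equally deep. They also argued that this state is reached slowly and is absent for a multiplicative rule (see also [5]). The correlation coefficient was measured by simulation, so the theory did not predict the value of the rate.

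Rate stabilization has since been analyzed in averaged equations for linear Poisson cells [6,7]. Gütig et al. [7] interpolated between additive and multiplicative rules and found that a weight dependence of order $1/N$ suppresses bimodality. For integrate-and-fire cells, drift and diffusion coefficients have been computed within diffusion approximations [8–10], and Billings and van Rossum estimated memory lifetimes by a Kramers argument [11]. Rigorous averaging theorems treat a single synapse on the time scale of its drift [12], and a mean-field description of networks with discrete stochastic synapses has been derived [13]. To our knowledge, rate invariance has not been proved for the spiking model. Averaging cannot prove it, because the averaged equations have stable states with a whole interval of output rates. The selection among them is made by exponentially rare events.

In this Letter we prove the equal-depth principle of [4] for the cell considered there, in the limit of many weak synapses and under the conditions stated in Theorem 1. We obtain the invariant rate from an explicit equation, together with the output rate on every exponential time scale before it is reached. The proof adapts two classical tools, correctors for fast variables [14] and exponential test functions for small-noise problems [15]. It does not replace the process by a diffusion.

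Let $n_1,\dots,n_N$ be independent Poisson processes of rate $r$, and let $n_{out}$ count the output spikes. The potential and the conductance of the output cell obey

$$\tau_m\dot V=-V+\min(G,\hat G)(V_s-V),\qquad dG=-\frac{G}{\tau_s}dt+g_s\sum_i w_i\,dn_i ,\tag{1}$$

where $V_s>1$. When $V$ reaches $1$, the cell fires and $V$ is reset to $0$. All pairs of spikes contribute to plasticity through the window $e^{-|t|/\tau}$:

$$dx_i=-\frac{x_i}{\tau}dt+dn_i,\qquad dy=-\frac y\tau dt+dn_{out},$$

$$dw_i=\lambda\left[f_+(w_i)\,x_i\,dn_{out}-f_-(w_i)\,y\,dn_i\right].\tag{2}$$

Integrands are evaluated just before a jump, and each update is clipped to $[0,1]$. We take

$$f_+(w)=1-\mu w,\qquad f_-(w)=\alpha(1-\mu+\mu w),$$

so that $\mu=0$ and $\mu=1$ are the additive and multiplicative rules of [4]. We study $N\to\infty$ with

$$g_s=\frac gN,\qquad \alpha=1+\frac aN,\qquad \mu=\frac bN,\qquad \lambda=\frac1{\beta N},\qquad \beta\to\infty .\tag{3}$$

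Here $g,a>0$ and $b\ge0$ are fixed, while $\beta$ may diverge at any speed. The drift of the weights acts on the time scale $t_0=N/\lambda$.

Write $m=N^{-1}\sum_iw_i$ and $\gamma=gr\tau_s$, so that the typical conductance is $\gamma m$. The saturation level $\hat G$ is any constant larger than $\gamma$. We consider times up to $t_0e^{K\beta}$, with $K$ arbitrary but fixed. If $\beta=o(N)$, all our theorems also hold without saturation. Indeed, $G$ is dominated by the shot noise with all $w_i=1$, which by a Chernoff bound exceeds $\hat G$ in a given unit of time with probability at most $e^{-cN}$. Initially $V,G,x_i,y$ vanish, and the empirical distribution of the weights converges to a law $P_0$.

At a constant conductance $G>G_c=1/(V_s-1)$, the unsaturated cell fires with period $T$ and rate $\nu=1/T$, where

$$T=\frac{\tau_mL}{1+G},\qquad L=\log\frac{GV_s}{G(V_s-1)-1}.$$

With $\sigma=T/\tau$, define

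$$\chi=\frac{g\tau_s}{\tau+\tau_s}\,\frac{1+Q/G}{1+G},\qquad Q=\frac{\sigma}{\sigma+L}\,\frac{e^{\sigma+L}-1}{e^\sigma-1},\qquad \tau_D=\tau\,\frac{\sinh\sigma-\sigma}{\cosh\sigma-1}.\tag{4}$$

None of these functions of $G$ involves $r$. We will see that $\chi/N$ is the correlation coefficient of [4], whose monotonicity was assumed there.

**Lemma 1.** *The functions $T$, $\tau_D$, $\chi$ and $\chi/\tau_D$ decrease strictly on $(G_c,\infty)$. Moreover, $\chi\to0$ at infinity, and $\chi\ge c(G-G_c)^{-1/2}$ near $G_c$.*

*Proof.* Both $L$ and $\sigma$ decrease with $G$. The derivative of $\tau_D$ in $\sigma$ has the sign of $\sigma\sinh\sigma-2\cosh\sigma+2>0$. The quantity $Q$ is the mean of $e^{Lu}$ under the density proportional to $e^{\sigma u}$ on $[0,1]$. It increases in $L$ and in $\sigma$, so $\chi$ decreases with $G$. The bounds $e^{L/2}\le Q\le e^L$ give the behavior at the two ends.

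Next, $\chi/T$ is proportional to $(1+Q/G)/L$, where $1/G=V_s(1-e^{-L})-1$. This expression increases in $\sigma$. Its derivative in $L$ at fixed $\sigma$, multiplied by $L^2$, is

$$\left[\frac{LQ}{e^L-1}-1\right]+\frac QG\left[\frac{L}{e^L-1}+L\frac{\partial_LQ}{Q}-1\right].$$

Both brackets are positive, since $Q>(e^L-1)/L$, $\partial_LQ/Q\ge1/2$ and $(L/2)\coth(L/2)>1$. Hence $\chi/T$ decreases with $G$. Finally,

$$\frac{\tau_D}T=\int_0^1\frac{\sinh^2(\sigma(u-\frac12))}{\sinh^2(\sigma/2)}\,du\tag{5}$$

decreases with $\sigma$, and so increases with $G$. ∎

Let $G_*$ and $G_1$ be the unique solutions of

$$\chi(G_*)=2a,\qquad \chi(G_1)=a+b,\qquad\text{and put}\quad r^*_{out}=1/T(G_*).\tag{6}$$

From now on we regard functions of $G$ as functions of $m=G/\gamma$, and write $m_c,m_*,m_1$ for $G_c/\gamma,G_*/\gamma,G_1/\gamma$. Put $\bar a=a-b$ and $\bar\chi=\chi-2b$. The drift, diffusion coefficient and potential of a weight will turn out to be

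$$v(m,w)=r\tau\nu\,(\bar\chi w-\bar a),\qquad D(m)=r\nu\tau_D,$$

$$U_m(w)=-\int_0^w\frac{2v}{D}=\frac{2\tau}{\tau_D}\left(\bar aw-\frac{\bar\chi w^2}2\right).\tag{7}$$

We first consider $b<a$, which includes the additive rule. For $m_c<m<m_1$ the potential has wells at $0$ and $1$, separated by a maximum at $\theta=\bar a/\bar\chi$. The barriers seen from the two wells are

$$B_0=\frac{\tau\bar a\,\theta}{\tau_D},\qquad B_1=\frac{\tau\bar\chi\,(1-\theta)^2}{\tau_D}.$$

By Lemma 1, $B_0$ and $U_m'(w)$ increase strictly with $m$, while $B_1$ decreases strictly. The barriers are equal at $m_*$, where $\theta=1/2$. Hence $B=\min(B_0,B_1)$ vanishes at both ends of $(m_c,m_1)$ and has a single peak, of height

$$B_*=B(m_*)=\frac{\tau(a-b)}{2\tau_D(G_*)}.$$

For $s>0$ let $I_s=\{m:B(m)\ge\min(s,B_*)\}$. These closed intervals shrink continuously, and reduce to $\{m_*\}$ exactly when $s\ge B_*$.

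**Theorem 1.** *Assume (3), $0\le b<a$ and $r>G_*/(g\tau_s)$. Let $P_0$ have mean larger than $m_c$, and let it consist of a bounded density and possibly atoms at $0$ and $1$. If there is an atom at $1$, assume also that the mean is smaller than $m_1$.*

*Then there is a number $m_\infty\in(m_c,m_1)$, equal to the mean of $P_0$ if the density is zero, with the following property. Let $\hat m(s)$ be the point of $I_s$ nearest to $m_\infty$. For each $s>0$, at time $t=t_0e^{\beta s}$,*

$$\frac1N\sum_iw_i(1-w_i)\to0,\qquad m\to\hat m(s),\qquad \frac{n_{out}(t)}t\to\nu(\hat m(s))\tag{8}$$

*in probability. The first two limits are uniform for $s$ in compact subsets of $(0,\infty)$.*

*In particular, for $s\ge B_*$ the output rate tends to $r^*_{out}$, which is independent of $r$, $P_0$ and $b$. The fraction of weights near $1$ tends to $G_*/(gr\tau_s)$.*

**Theorem 2.** *Under the same assumptions, fix $s>B_*$, $0<z<1/2$ and a synapse $i$. Let $t^{\rm life}$ be the time, counted from $t_0e^{\beta s}$, that $w_i$ needs to visit both $[0,z]$ and $[1-z,1]$. Then $\beta^{-1}\log(t^{\rm life}/t_0)\to B_*$ in probability.*

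The simulations in [4] use $g_s=0.01$, $\alpha=1.05$, $V_s=5$ and $(\tau,\tau_m,\tau_s)=(10,20,5)$ msec. For these values Eq. (6) gives $G_*\approx0.271$ and $r^*_{out}\approx22.8$ Hz, with no fitted parameter. The rate reported there is about 22 Hz.

We now derive Eq. (7) from the spike trains. Put $\epsilon=1/N$, and fix a unit of time and a compact set $\mathcal J\subset(m_c,1]$. Positive constants $c,C$ do not depend on $N$ or $\beta$ and may change from line to line. Call a state *regular* if

$$W=e^G+\sum_ie^{x_i}\le N^2 .$$

The initial state is regular. We divide time into *blocks*. A block starts at a regular state, runs for a time $\ell=N^{11/10}$, and is then extended, if necessary, until the state is regular again.

Within a block, we count time and spikes from its start, and $E$ denotes expectation given the past. Let $\lambda S_i(t)$ be the sum of the updates (2) before clipping. Let $S_i$ be the final value of $S_i(t)$, and let $S^*=\max_i\sup_t|S_i(t)|$. With or without clipping, $|w_i(t)-w_i(0)|\le2\lambda S^*$.

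**Lemma 2.** *Let $b\ge0$. Uniformly over blocks that start with $m\in\mathcal J$,*

$$ES_i=\epsilon\ell\,[v(m,w_i)+o(1)],\qquad ES_iS_j=\ell\,[D(m)\delta_{ij}+o(1)],\tag{9}$$

$$E\left[(S^*)^ke^{k\epsilon S^*};\,S^*>N^{3/4}\right]=O(N^{-k})\quad\text{for each fixed }k,\tag{10}$$

*and $E|n_{out}-\nu(m)\ell|=o(\ell)$. The length $\ell'$ of the extension satisfies $Ee^{\ell'}\le2$.*

*Proof.* We begin with crude bounds. Since $\dot V$ is bounded, the output interspike intervals are bounded below and $y$ is bounded. The total variation of $S_i$ over any interval is therefore at most $C$ times the sum of the initial value of $x_i$ and the number of spikes of input $i$.

The generator of the process satisfies $\mathcal LW\le-2W+CN$, so $EW(\ell)\le CN$. While $W>N^2$, the process $e^tW$ is a supermartingale, and $W$ returns to $N^2$ continuously. Hence $Ee^{\ell'}\le1+EW(\ell)/N^2\le2$. By the exponential martingale of $n_i$ and the Cauchy–Schwarz inequality, the number of spikes of input $i$ in the extension has uniformly exponential tails. So does $x_i(\ell)$, and therefore so does the variation of $S_i$ in the extension. Since $x_i(0)\le2\log N$, we also obtain

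$$Ee^{k\epsilon S^*}\le\exp(C_kN^{1/10}).\tag{11}$$

The time before $t_1=(\log N)^2$ contributes $O(\log^2N)$ to $S_i$ in $L^2$. This and the contribution of the extension are both $o(\epsilon\ell)$, because $\epsilon\ell=N^{1/10}$.

Put $\xi=G-\gamma m$, using the current value of $m$. Let $\zeta$ be the smaller of $\ell$ and the first time at which one of the following occurs:

1. Some input has fired more than $N^{1/5}$ times within a unit of time in the block.
2. We have $t\ge t_1$ and $|\xi|>N^{-2/5}$.
3. Some $|S_i(t)|$ exceeds $N^{3/4}/2$.

Up to $\zeta$ we have $x_i\le CN^{1/5}$, every weight moves by $O(N^{-1/4})$, and the variation of $m$ per unit time is at most $C\lambda N^{1/5}$.

We use Bernstein's inequality [16]: a martingale started at $0$, with jumps at most $A$ and predictable variation at most $\Sigma$, leaves $[-z,z]$ with probability at most $2\exp[-z^2/(2\Sigma+2Az)]$. With $d\tilde n_j=dn_j-r\,dt$,

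$$d\xi=-\frac\xi{\tau_s}dt+\epsilon g\sum_jw_j\,d\tilde n_j-\gamma\,dm .$$

The martingale here has jumps $O(\epsilon)$ and predictable variation $O(\epsilon)$ per unit time. Applying the inequality on each unit interval and solving this linear equation shows that stopping by the second cause has probability at most $e^{-cN^{1/5}}$. A Poisson tail bound gives the same for the first cause. We return to the third below.

The main step is to express $\int x_i\,dn_{out}$ through the input spikes. On $[t_1,\zeta]$ the conductance is unsaturated and $\dot V=F_0+F_1\xi$, where

$$F_1=(V_s-V)/\tau_m,\qquad F_0=-V/\tau_m+\gamma mF_1\ge c .$$

Define $h_0,\dots,h_3$ as functions of $(V,m)$ by the following equations, in which primes denote $\partial_V$:

$$F_0h_0'=\frac{h_0}\tau,\qquad F_0h_k'=\Big(\frac1\tau+\frac k{\tau_s}\Big)h_k-F_1h_{k-1}'\quad(k=1,2),\qquad F_0h_3'=\frac{h_3}\tau-g^2rh_2 .\tag{12}$$

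The boundary conditions are $h_0|_{V=1}-h_0|_{V=0}=1$, and $h_k|_{V=1}=h_k|_{V=0}$ for $k\ge1$. Each homogeneous solution grows by a factor larger than one across $[0,1]$. The $h_k$ are therefore unique and smooth. Put

$$H=h_0+h_1\xi+h_2\xi^2+\epsilon qh_3,\qquad q=N^{-1}\sum_jw_j(0)^2 .$$

Up to errors $O(|\Delta m|)$, the process $H$ jumps by $-1$ at an output spike, and by

$$J_j=\epsilon gw_j(h_1+2h_2\xi)+\epsilon^2g^2w_j^2h_2$$

at a spike of input $j$. Between spikes $\dot\xi=-\xi/\tau_s-grm$. Compensating the input jumps and using (12) gives

$$dH=\frac H\tau dt-dn_{out}+\sum_jJ_j\,d\tilde n_j+dR,\qquad |dR|\le CN^{-6/5}dt+C|dm| .$$

The $dt$ terms collected in $R$ are $F_1h_2'\xi^3$, $\epsilon qF_1h_3'\xi$ and $\epsilon g^2rh_2(N^{-1}\sum_jw_j^2-q)$.

The centered trace $X_i=x_i-r\tau$ obeys $dX_i=-X_i\,dt/\tau+d\tilde n_i$. Below, integrals and increments $[\,\cdot\,]$ are taken from $t_1$ to a time at most $\zeta$. The product rule for $X_iH$ and the equation for $y$ give

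$$\int x_i\,dn_{out}=r\tau[n_{out}]+\int H\,d\tilde n_i+\int J_i\,dn_i+M_i'-[X_iH]+O\Big(\int(1+|X_i|)\,|dR|\Big),$$

$$\int y\,dn_i=r\tau[n_{out}]+\int y\,d\tilde n_i-r\tau[y],\tag{13}$$

where $M_i'=\sum_j\int X_iJ_j\,d\tilde n_j$. With $M_i=\int(H-y)\,d\tilde n_i$, it follows that

$$\begin{aligned}[S_i]={}&M_i+\int J_i\,dn_i-\epsilon\int bw_ix_i\,dn_{out}-\epsilon\int\big(\bar a+bw_i+O(\epsilon)\big)\,y\,dn_i\\&+M_i'+[r\tau y-X_iH]+O\Big(\int(1+|X_i|)\,|dR|\Big).\end{aligned}\tag{14}$$

Up to $\zeta$, the martingales $M_i$ and $M_i'$ have bounded jumps and predictable variation $O(\ell)$. All other terms, and the contribution before $t_1$, are $O(N^{1/2})$ pathwise. Stopping by the third cause thus has probability at most $e^{-cN^{2/5}}$. Including the extension, we find that $\Pr(\zeta<\ell)$ and $\Pr(S^*>N^{3/4})$ are at most $e^{-cN^{1/5}}$. Together with (11) and the Cauchy–Schwarz inequality, this proves (10). It also shows that the event $\zeta<\ell$ is negligible in (9).

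It remains to compute the moments. After $t_1$, the suprema of the traces and the spike counts over unit intervals have bounded moments of all orders. The second line of (14) therefore has $L^2$ norm at most

$$C\big(\sqrt{\epsilon\ell}+1+\ell N^{-6/5}+\lambda\ell\big)=o(\epsilon\ell),$$

where we used $\lambda=\epsilon/\beta$.

On the event $\zeta=\ell$, we have $\dot V=F_0(V,m(0))+o(1)$ uniformly after $t_1$. Every complete interspike interval is then $T+o(1)$, which gives the claim about $n_{out}$. Outside an initial stretch of length $o(\ell)$, at a time $t'$ after the last output spike,

$$H=\frac{e^{-(T-t')/\tau}}{1-e^{-\sigma}}+o(1),\qquad y=\frac{e^{-t'/\tau}}{1-e^{-\sigma}}+o(1).$$

The $M_i$ are centered and mutually orthogonal, and (5) gives $EM_i^2=\ell(r\nu\tau_D+o(1))$. Both integrals in (13) equal $r\tau\nu\ell+o(\ell)$ in $L^2$. Consequently

$$S_i=M_i+\epsilon\ell\,r\nu\Big(gw_i\int_0^Th_1\,dt'-\tau\bar a-2\tau bw_i\Big)+o(\epsilon\ell)\quad\text{in }L^2,$$

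where $h_1$ is evaluated along the periodic orbit. Integrating the equation for $h_1$ over one period gives

$$\Big(\frac1\tau+\frac1{\tau_s}\Big)\int_0^Th_1\,dt'=\int_0^T\frac{F_1}{F_0}\,\frac{h_0}\tau\,dt' .$$

Here $h_0/\tau$ is the probability density proportional to $e^{t'/\tau}$ on $[0,T]$. The factor $F_1/F_0$ is the phase response curve of the cell, and equals $(1+e^{Lt'/T}/G)/(1+G)$ with $G=\gamma m(0)$. Hence $g\int_0^Th_1\,dt'=\tau\chi$, and (9) follows. ∎

Put $\delta=\ell/t_0=\lambda\epsilon\ell$. At most $1+e^{K\beta}/\delta$ blocks start before $t_0e^{K\beta}$. Lemma 2 and a union bound show that, with probability tending to one, all of those that start in $\mathcal J$ have $\lambda S^*=o(1)$ and length $o(t_0)$. It is thus enough to follow the weights at block boundaries.

The errors in (9) are far larger than the rates of barrier crossing, so they cannot simply be summed over time. We use test functions for which these errors only multiply the quantity being estimated.

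Let $\psi\le0$ be a Lipschitz function on $[0,1]$ whose zero set is an interval of length $1/p$ inside $(0,1)$. A *rising ramp* and a *falling ramp* are defined, respectively, by $\phi(0)=0$ and

$$\phi'(w)=p\min\{1,(\beta w-1)_+\}\,e^{\beta\psi(w)},\qquad \phi'(w)=-p\min\{1,(\beta(1-w)-1)_+\}\,e^{\beta\psi(w)} .$$

As $\beta\to\infty$, a ramp converges uniformly to a function that changes linearly by $\pm1$ across the zero set of $\psi$ and is constant on either side.

A rising ramp is *admissible* on a set of values of $m$ if $\psi'\le U_m'-c$ almost everywhere, for some $c>0$ and all these $m$. Its *layer* is $[0,3/\beta]$, and we put $\Lambda=e^{\beta\psi(0)}$. For a falling ramp the condition is $\psi'\ge U_m'+c$, the layer is $[1-3/\beta,1]$, and $\Lambda=e^{\beta\psi(1)}$. In both cases let

$$\Phi=\frac1N\sum_i\phi(w_i),\qquad \Gamma=\frac1N\sum_ie^{\beta\psi(w_i)} .$$

For a sum of two ramps we add the corresponding $\Phi$, $\Gamma$ and $\Lambda$. The change over a block is denoted by $\Delta$.

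**Lemma 3.** *Fix $k>0$ and let $N$ be large. If a block starts with $m\in\mathcal J$ in a set on which the ramp is admissible, then*

$$E\,\Delta\phi(w_i)\le\delta\left(C\Lambda\,\mathbf 1\{w_i\in\text{layer}\}-c\,e^{\beta\psi(w_i)}\right).\tag{15}$$

*For one admissible ramp, or a sum of two,*

$$Ee^{k\beta\Delta\Phi}\le1+k\beta\delta\,(C\Lambda-c\Gamma).\tag{16}$$

*For all $m\in\mathcal J$, without admissibility, the left side of (16) is at most $1+Ck\beta\delta$.*

*Proof.* Take a rising ramp; the other case is symmetric. Extend $\phi$ by zero to the left of $0$. Extend $\psi$ linearly to the right of $1$, with a negative slope steep enough to preserve admissibility nearby.

On the event $\Omega=\{S^*\le N^{3/4}\}$, every weight moves by $o(1/\beta)$. Clipping at $1$ can only lower $\phi$, and clipping at $0$ takes place where $\phi$ is constant. Hence on $\Omega$,

$$\Delta\phi(w_i)\le\phi(w_i+\lambda S_i)-\phi(w_i).\tag{17}$$

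If $w_i$ is outside the layer, then $\phi''\le\beta\phi'(w_i)\,(U_m'(w_i)-c+o(1))$ almost everywhere within distance $o(1/\beta)$ of $w_i$. By Taylor's formula, (9), (10) and $\beta\lambda=\epsilon$, the right side of (17) has expectation on $\Omega$ at most

$$\delta\,\phi'(w_i)\left[v+\tfrac12D\,(U_m'-c)+o(1)\right].$$

Since $v+DU_m'/2=0$, this has the form required by (15). If $w_i$ is in the layer, use $|\phi'|\le C\Lambda$ and $|\phi''|\le C\beta\Lambda$ instead. Off $\Omega$ we have $|\Delta\phi(w_i)|\le Ce^{\beta\psi(w_i)}\lambda S^*e^{C\epsilon S^*}$, whose contribution is $o(\delta e^{\beta\psi(w_i)})$ by (10). This proves (15).

For (16), let $Y$ be $k\beta$ times the average over $i$ of the right side of (17). On $\Omega$ we have $|Y|=o(1)$ and

$$Y=\frac{k\epsilon}N\sum_i\phi'(w_i)S_i+O\Big(\frac{\epsilon^2}N\sum_ie^{\beta\psi(w_i)}S_i^2\Big).$$

By (9), the first term has second moment at most $C\epsilon^2\ell\,(\Gamma/N+o(1)\Gamma^2)$. The second term is $O(N^{-1/2})$ on $\Omega$, and its absolute value has mean $O(\epsilon^2\ell\,\Gamma)$. Since $\epsilon^2\ell=\beta\delta$ and $\Gamma\le2$, we get $E[Y^2;\Omega]=o(\beta\delta\Gamma)$. Now use $e^Y\le1+Y+Y^2$ on $\Omega$. Off $\Omega$ we have $|e^{k\beta\Delta\Phi}-1|\le C\epsilon\Gamma S^*e^{C\epsilon S^*}$, which contributes $o(\beta\delta\Gamma)$.

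For two ramps, add the two variables $Y$. Without admissibility, the same expansion with $|\phi'|\le C$ and $|\phi''|\le C\beta$ gives the last claim. ∎

Lemma 3 has three consequences. Let $\zeta$ now be a stopping time at a block boundary, such that all earlier blocks start before $t_0e^{K\beta}$ and with $m\in\mathcal J$. The conclusions below hold with probability tending to one.

**(R1)** *Suppose that initially $\Phi\le A+o(1)$. Suppose also that admissibility and $c\Gamma\ge C\Lambda$ hold whenever a block before $\zeta$ starts with $\Phi\ge A$. Then $\Phi\le A+o(1)$ up to $\zeta$.*

Indeed, $e^{k\beta(\Phi-A)}$ grows in conditional mean by at most $Ck\beta\delta$ per block. By the maximal inequality, $\Phi$ reaches $A+\eta$ with probability at most $e^{-k\beta\eta}(e^{o(\beta)}+Ck\beta e^{K\beta})$. This tends to zero if $k>K/\eta$.

**(R2)** *If admissibility holds before $\zeta$ and $\Lambda\le e^{-\beta s}$ with $s>0$, then $\Phi$ increases by at most $o(1)$ up to $\min(\zeta,t_0e^{\beta s'})$, for any $s'<s$.*

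Here $e^{\beta\Phi}$, divided by $e^{C\beta\delta\Lambda}$ for each elapsed block, is a supermartingale. The accumulated divisor tends to one.

**(R3)** *If admissibility and $c\Gamma-C\Lambda\ge e^{-\beta s}$ hold before $\zeta$, then $\zeta\le t_0e^{\beta s'}$ for any $s'>s$.*

Since $\Phi$ is bounded, (15) bounds the expected number of blocks before $\zeta$ by $Ce^{\beta s}/\delta$. Each has conditional mean length at most $2\ell$.

We next treat times of order $t_0$, where the noise is negligible. We call a sequence of states *bimodal* if $N^{-1}\sum_iw_i(1-w_i)=o(1)$.

Clipping is the two-sided reflection map applied to the sum of the updates, and this map is Lipschitz in the supremum norm [17]. Also, $v$ is Lipschitz on $\mathcal J\times[0,1]$. Hence the flow

$$\frac{d\bar w}{du}=v(\bar m,\bar w)\ \text{ confined to }[0,1],\qquad \bar w(0;w)=w,\qquad \bar m(u)=\int\bar w(u;w)\,P_0(dw)\tag{18}$$

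exists uniquely while $\bar m>m_c$, and is Lipschitz in $w$.

On a bounded interval of $u=t/t_0$, and until $m$ leaves $\mathcal J$, Lemma 2 shows that the accumulated updates of $w_i$ differ from $\int v(m,w_i)\,du$ by a martingale of variance $O(1/\beta)$ and a uniform $o(1)$ error. Doob's inequality and Gronwall's lemma then give

$$\sup_u\frac1N\sum_i\big|w_i(ut_0)-\bar w(u;w_i(0))\big|\to0\tag{19}$$

in probability, on every compact interval on which $\bar m>m_c$.

**Lemma 4.** *Under the assumptions of Theorem 1, the flow (18) exists for all $u$. Its weight distribution converges to a law on $\{0,1\}$ with mean $m_\infty\in(m_c,m_1)$.*

*Proof.* Suppose first that $\bar m(0)\ge m_1$, so that there is no atom at $1$. While $\bar m\ge m_1$ we have $v\le-c(1-w)$. If this persisted, almost every weight would reach $0$. So $\bar m$ crosses $m_1$ in finite time, and it does so with strictly negative speed. The interior flow is affine, so the interior density stays bounded. We may therefore assume $\bar m(0)<m_1$.

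While $m_c<\bar m<m_1$, both endpoints absorb. In the time $u'$ given by $du'=r\tau\nu\bar\chi\,du$, interior weights obey $d\bar w/du'=\bar w-\theta$. Their density is thus at most $Ce^{-u'}$, and

$$-Ce^{-u'}\theta^2\le\frac{d\bar m}{du'}\le Ce^{-u'}(1-\theta).$$

Lemma 1 gives $\theta^2\le C(\bar m-m_c)$, and smoothness gives $1-\theta\le C(m_1-\bar m)$. Since $e^{-u'}$ is integrable, Gronwall's lemma keeps $\bar m$ in a compact subset of $(m_c,m_1)$. Therefore $u'\to\infty$, the interior mass vanishes, and $\bar m$ converges. ∎

By (19), there is a sequence $u_N\to\infty$ with $u_N\le\beta$ such that the state at the first block boundary after $u_Nt_0$ is bimodal, with $m=m_\infty+o(1)$. The next lemma describes the subsequent evolution, one small interval of $m$ at a time.

**Lemma 5.** *Let $b<a$, $m_*<1$, $\eta>0$ and $K>B_*+\eta$. Let $m_0\in(m_c,m_1)$ with $m_0\le1$, and let $\rho$ be sufficiently small. Start from a regular bimodal state with $|m-m_0|\le\rho/2$. Let $\zeta$ be the first block boundary with $|m-m_0|>\rho$ or $t\ge t_0e^{K\beta}$. With probability tending to one:*

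*(a) The state remains bimodal up to $\zeta$.*

*(b) If $m_0\ne m_*$ and initially $m=m_0+o(1)$, then $m$ exits on the side facing $m_*$, and $|\beta^{-1}\log(\zeta/t_0)-B(m_0)|\le\eta$.*

*(c) If $m_0=m_*$ and initially $|m-m_*|\le\rho'+o(1)$ with $0<3\rho'<\rho$, then $|m-m_*|\le2\rho'+o(1)$ until time $t_0e^{K\beta}$.*

*The upper bound on $\rho$ can be chosen uniformly for $m_0$ in compact sets that do not contain $m_*$.*

*Proof.* (a) Put $\theta_0=\theta(m_0)$ and $z_0=\frac12\min(\theta_0,1-\theta_0)$. Choose $k_1,k_2>0$ such that, for $m$ near $m_0$,

$$U_m'\ge2k_1\ \text{on }[0,z_0],\qquad U_m'\le-2k_1\ \text{on }[1-z_0,1],\qquad |U_m'|\le k_2/2\ \text{on }[0,1].$$

Choose $\kappa<z_0/2$ with $k_2\kappa<k_1z_0$. Take $\rho$ so small that $|\theta(m)-\theta_0|\le\kappa/2$ when $|m-m_0|\le\rho$. For $0<z\le z_0$, define a rising and a falling ramp by

$$\psi_+=\min\{0,\ k_1(w-z),\ k_2(\theta_0-\kappa-w)\},$$

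$$\psi_-=\min\{0,\ k_1(1-z-w),\ k_2(w-\theta_0-\kappa)\}.$$

Both are admissible for $|m-m_0|\le\rho$. Their sum has $\Lambda=2e^{-\beta k_1z}$. It converges to a trapezoid that equals $1$ on the central interval $[\theta_0-\kappa,\theta_0+\kappa]$ and vanishes outside $(z,1-z)$. Initially $\Phi=o(1)$. Whenever $\Phi\ge A>0$, a fraction at least $A-o(1)$ of the weights lies in $(z,1-z)$.

First take $z=z_0$. Then $\Phi\ge A$ implies $\Gamma\ge\frac A2e^{-\beta k_2\kappa}\gg\Lambda$. Since $A$ is arbitrary, (R1) shows that the fraction of weights in the central interval stays $o(1)$.

Now take any $z<z_0$, and stop also if the central fraction exceeds $A/2$. Outside the central interval, one of $\psi_\pm$ vanishes at each point of $(z,1-z)$. So $\Phi\ge A$ implies $\Gamma\ge A/4\gg\Lambda$, and (R1) applies again. Since $A$ and $z$ are arbitrary, (a) follows.

(b) For a new small $\kappa$, define ramps by

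$$\psi_\pm(w)=\min\{0,\ U_{m_0}(w)\mp\kappa w-c_\pm\}.\tag{20}$$

Since $U_{m_0}$ is a concave parabola, we can choose $c_\pm$ so that the zero set is $\{|U_{m_0}'\mp\kappa|\le\kappa/2\}$. The rising ramp built on $\psi_+$ and the falling ramp built on $\psi_-$ are then admissible for $|m-m_0|\le\rho$, if $\rho$ is small. Both $\psi_\pm$ are concave, and

$$\psi_\pm(0)=-B_0(m_0)+O(\kappa),\qquad \psi_\pm(1)=-B_1(m_0)+O(\kappa).\tag{21}$$

By (a), the corresponding averages satisfy $\Phi_\pm=\pm m+o(1)$ up to $\zeta$. Applying (R2) to each gives the lower bound on $\zeta$ when $\kappa$ is small.

Suppose $m_0>m_*$, so that $B_1(m_0)<B_0(m_0)$. For small $\kappa$ we have $\psi_+(1)>\psi_+(0)$. By (a), we may also stop when the fraction of weights in $[\theta_0,1]$ falls below $m_c/2$. On that interval $\psi_+\ge\psi_+(1)$. Hence for the rising ramp,

$$\Gamma\ge\tfrac12m_c\,e^{\beta\psi_+(1)}\gg\Lambda .\tag{22}$$

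Now (R1) gives $m\le m_0+o(1)$ up to $\zeta$, and (R3) gives the upper bound on $\zeta$. If $m_0<m_*$, use the falling ramp and the weights near $0$, whose fraction is bounded below because $m_*<1$. All choices made so far are uniform on the stated compact sets.

(c) Build the rising ramp (20) at $m_*+\rho'$. Since $U_m'$ increases with $m$, it is admissible for all $m\in[m_*+\rho',m_*+\rho]$. By (a), the inequality $\Phi_+\ge m_*+2\rho'$ implies $m\ge m_*+\rho'$, and (22) holds. So (R1) gives $m\le m_*+2\rho'+o(1)$. The falling ramp built at $m_*-\rho'$ gives the lower bound. ∎

*Proof of Theorem 1.* The assumption on $r$ says that $m_*<1$. Take $K$ larger than $B_*+1$ and than all values of $s$ considered, and take $\eta<1$. If $m_\infty=m_*$, apply Lemma 5(a,c) with $\rho'$ arbitrarily small.

Suppose $m_\infty>m_*$; the opposite case is symmetric. Choose $\rho'$ small enough for Lemma 5(c). Divide $[m_*+\rho',m_\infty]$ by the points $m^{(j)}=m_\infty-j\rho$, $0\le j\le n$, with $\rho$ small enough for Lemma 5(b) at each of them. The number $n$ does not depend on $N$. By the strong Markov property, we can apply (a,b) successively at $m^{(0)},\dots,m^{(n-1)}$, and then apply (a,c) as a final stage $n$.

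The state stays bimodal throughout. Since $B(m^{(j)})$ increases with $j$, stage $j<n$ ends at a time $t_0e^{\beta s_j}$ with $|s_j-B(m^{(j)})|\le2\eta$. The stage $j$ in progress at time $t_0e^{\beta s}$ therefore satisfies

$$B(m^{(j-1)})-2\eta\le s\le B(m^{(j)})+2\eta,$$

where the left inequality is absent for $j=0$ and the right one for $j=n$. The function $B$ is continuous and strictly decreasing on $[m_*,m_\infty]$. Letting $\eta,\rho',\rho\to0$ gives the first two limits in (8), uniformly in $s$.

Summing the estimates for the spike count and the extension in Lemma 2 over blocks gives $n_{out}(t)=\int_0^t\nu(m(t'))\,dt'+o(t)$ in probability. For any $\eta>0$, times before $te^{-\beta\eta}$ form a vanishing fraction of $[0,t]$. The third limit now follows from the continuity of $\hat m$. ∎

*Proof of Theorem 2.* Take the ramps $\phi_\pm$ of (20) at $m_*$, and take $K>s$. By Theorem 1, with probability tending to one they remain admissible from time $t_0e^{\beta s}$ until $t_0e^{K\beta}$. We stop the process if they do not.

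By concavity and (21), $\psi_\pm\ge-B_*-O(\kappa)$ on $[0,1]$. While $w_i>z$, Eq. (15) shows that $\phi_+(w_i)$ falls in mean by at least $c\delta e^{-\beta(B_*+O(\kappa))}$ per block. As in (R3), $w_i$ reaches $[0,z]$ within a time $t_0e^{\beta(B_*+O(\kappa))}$. The falling ramp gives the same bound for reaching $[1-z,1]$.

For the lower bound, note that for small $\kappa$ the nonnegative function $\phi_+$ is $o(1)$ near $[0,z]$ and $1-o(1)$ near $[1-z,1]$. By (15), $\phi_+(w_i)$ grows in mean by at most $C\delta e^{-\beta(B_*-O(\kappa))}$ per block. Apply the maximal inequality from the block boundary following the first visit to $[0,z]$. It shows that, with probability tending to one, the upward crossing takes at least $t_0e^{\beta(B_*-O(\kappa))}$. The downward crossing is treated with $\phi_--\phi_-(1)$. Now let $\kappa\to0$. ∎

A slightly stronger weight dependence changes the outcome. If $b>a$, the function $\chi(\gamma w)+(b-a)/w$ decreases strictly in $w$. When $m_*<1$ we have $m_1<1$, and this function is larger than $2b$ at $m_1$ and smaller than $2b$ at $1$. It equals $2b$ at a unique point $w_0\in(m_1,1)$.

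**Theorem 3.** *Assume (3), $b>a$ and $r>G_*/(g\tau_s)$. Let $P_0$ be any law with mean larger than $m_c$, and let $u_N\to\infty$ arbitrarily slowly. Then*

$$\frac1N\sum_i(w_i-w_0)^2\to0$$

*in probability, uniformly for $u_Nt_0\le t\le t_0e^{K\beta}$. Along any sequence of such times, $n_{out}(t)/t\to1/T(\gamma w_0)$ in probability. This rate is a strictly increasing and unbounded function of $r$.*

*Proof.* Consider the flow (18). While $\bar m\le m_1$ we have $v\ge r\tau\nu(b-a)(1-w)$, so $\bar m$ increases and passes $m_1$ in finite time. For $\bar m>m_1$ the drift points inward at both bounds. Then $d\bar m/du=v(\bar m,\bar m)$, and $\bar m\to w_0$ monotonically. Differences between weights contract exponentially, since $\bar\chi<\bar a<0$. By (19), the quantity $\Phi=N^{-1}\sum_i(w_i-w_0)^2$ is $o(1)$ at a block boundary before $u_Nt_0$.

Repeat the expansion of Lemma 3 with $\phi=(w-w_0)^2$, replacing the factors $e^{\beta\psi}$ by $1$. On $\Omega$, clipping at either bound lowers $\phi$. We obtain

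$$Ee^{k\beta\Delta\Phi}\le1+2k\beta\delta\Big[(m-w_0)\,v(m,m)+\frac{r\tau\nu\bar\chi}N\sum_i(w_i-m)^2+o(1)\Big].$$

Near $w_0$ we have $\bar\chi<0$, and $(m-w_0)v(m,m)<0$ unless $m=w_0$. For any small $A>0$ and large $N$, the bracket is therefore negative when $A\le\Phi\le2A$. The argument for (R1), stopped when $\Phi>2A$, gives $\Phi\le A+o(1)$ until $t_0e^{K\beta}$. The output rate follows as in Theorem 1.

Finally, $G=\gamma w_0$ solves $\chi(G)+(b-a)\gamma/G=2b$. It increases strictly with $\gamma$ and is at least $(b-a)\gamma/(2b)$. ∎

We have shown that, in the limit (3), additive TAH plasticity sets the output rate of the integrate-and-fire cell by the equal-depth condition (6). The same rate is reached for every $\mu<\alpha-1$, and invariance is lost for $\mu>\alpha-1$. Theorems 1 and 2 also show what this regulation costs. Suppose that $P_0$ is the equilibrium distribution for a slightly different input rate. Then the cell does not compensate at all until a time of exponential order $t_0e^{\beta B(m_\infty)}$. Its rate next moves along the curve $B(m)=\beta^{-1}\log(t/t_0)$. Compensation is complete only at

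$$t=\frac N\lambda\exp\left[(1+o(1))\,\frac{\tau}{2\tau_D(G_*)}\,\frac{\alpha-1-\mu}{\lambda}\right],$$

which is also the lifetime of a single synapse. Within this model, exact rate regulation is thus as slow, to exponential order, as synaptic turnover.

The theorems give no error bound at a fixed $N$. They do not cover the critical case $b=a$, a weight dependence of order one, or firing driven by fluctuations. For $b<a$ they also exclude initial laws with an interior atom, or with an atom at $1$ and mean at least $m_1$. Whether the same relaxation law holds in the fluctuation-driven regime remains open.

**References**

[1] H. Markram, J. Lübke, M. Frotscher and B. Sakmann, Science **275**, 213 (1997).

[2] G.-q. Bi and M.-m. Poo, J. Neurosci. **18**, 10464 (1998).

[3] S. Song, K. D. Miller and L. F. Abbott, Nat. Neurosci. **3**, 919 (2000).

[4] J. Rubin, D. D. Lee and H. Sompolinsky, Phys. Rev. Lett. **86**, 364 (2001); arXiv:cond-mat/0007392.

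[5] M. C. W. van Rossum, G.-q. Bi and G. G. Turrigiano, J. Neurosci. **20**, 8812 (2000).

[6] R. Kempter, W. Gerstner and J. L. van Hemmen, Neural Comput. **13**, 2709 (2001).

[7] R. Gütig, R. Aharonov, S. Rotter and H. Sompolinsky, J. Neurosci. **23**, 3697 (2003).

[8] H. Câteau and T. Fukai, Neural Comput. **15**, 597 (2003).

[9] A. N. Burkitt, H. Meffin and D. B. Grayden, Neural Comput. **16**, 885 (2004).

[10] J. Stubenrauch, N. Auer, R. Kempter and B. Lindner, PRX Life **4**, 023006 (2026); arXiv:2508.13846.

[11] G. Billings and M. C. W. van Rossum, J. Neurophysiol. **101**, 2775 (2009).

[12] P. Robert and G. Vignoud, J. Stat. Phys. **183**, 47 (2021); see also arXiv:2111.07919.

[13] P. Helson, E. Tanré and R. Veltz, arXiv:2510.02545.

[14] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes* (MIT Press, 1984).

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

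[16] D. A. Freedman, Ann. Probab. **3**, 100 (1975); for continuous time, S. van de Geer, Ann. Statist. **23**, 1779 (1995).

[17] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, Ann. Probab. **35**, 1740 (2007).
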